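# Muon in Associative Memory Learning with Arbitrary Frequencies: Sharp and Faster Scaling Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2026) derive a scaling law $O(\log^2K/T^2)$ for the excess risk of Muon after $T$ steps on a softmax associative memory with $K$ items and label noise. Their analysis requires the items to form $M\ll\sqrt K$ groups of exactly equal frequency, and it omits momentum. We prove the same law for **every** frequency distribution and every fixed momentum, for $T$ up to order $K$. Both the rate and this range are optimal in the worst case. Learning-rate decay improves the bound to $O(\log^2K/(KT))$, so $\log^2K$ steps already give excess risk $O(1/K)$. For grouped frequencies we also treat longer horizons, where an additional term appears. That term shows that the earlier law, at the learning rate chosen in its proof, fails in part of its stated regime.

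## 1 Introduction

Muon (Jordan et al., 2024) replaces the momentum of a weight matrix by its matrix sign. One explanation for its success in language modeling is that it learns rare facts about as fast as frequent ones. Associative memory is a standard model in which to test this explanation.

Li et al. (2026) study this model under label noise. Their main result, Theorem 5.8, bounds Muon's excess risk by $O(\log^2K/T^2)$. Gradient descent (GD) incurs $\widetilde\Omega(T^{-(1-1/\beta)})$ on the same power-law spectrum with exponent $\beta$.

Their proof rests on symmetry. With $M$ groups of equally frequent items, all but $M$ singular directions of the gradient are known exactly, and the rest are treated as an error of size $M^2/K$. Under Zipf's law all frequencies differ, so $M=K$ and the argument gives nothing. We give an analysis that needs no symmetry. Our contributions are the following.

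**1. Dynamics for arbitrary frequencies.** Theorem 4.1 bounds the excess risk with constants independent of the frequencies. It allows momentum, decaying learning rates, item-dependent noise and nonzero initialization.

**2. Scaling laws.** For $T\le K$, a constant learning rate gives $O(\log^2K/T^2)$ for every frequency vector. Decay improves this by a factor $K/T$ (Theorem 4.2).

**3. Sharpness.** The constant-rate bound is attained. When $T\gg K$, no bound of order $\log^2K/T^2$ holds uniformly over frequencies, even for two groups (Theorem 4.3).

**4. Long horizons.** In the grouped model we prove a bound with no upper limit on $T$ and show that its additional term is necessary (Theorem 4.4 and Corollary 4.5).

| | Frequencies | Momentum | Excess risk for $\log^2K\le T\le K$ |
|---|---|---|---|
| Li et al. (2026) | $M\ll\sqrt K$ groups | none | $O(\log^2K/T^2)$ |
| Here, constant rate | arbitrary | any fixed value | $O(\log^2K/T^2)$ |
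| Here, decaying rate | arbitrary | any fixed value | $O(\log^2K/(KT))$ |

## 2 Related Work

**Muon and associative memory.** Wang et al. (2025) show that Muon learns imbalanced classes evenly. Li et al. (2026) is the closest work. We take the model from it, and Appendix C starts from its block decomposition. Kim et al. (2026) allow Gaussian embeddings and power-law frequencies. They determine storage capacity after one step, and after several steps under a thresholded approximation of the gradient. Wu et al. (2026) compute the trajectory with momentum for uniform frequencies and no noise.

**Theoretical analysis of Muon.** The view of the matrix sign as steepest descent in spectral norm is due to Carlson et al. (2015) and Bernstein and Newhouse (2024). Ma et al. (2026) use geometric learning-rate decay to obtain rates free of the condition number in matrix factorization and linear attention.

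**Scaling laws.** Kunstner and Bach (2025) and Benhaim et al. (2026) analyze GD and sign descent on Zipf bigram models. Those methods update each column separately, whereas the matrix sign couples all columns.

**Tools.** Lemma A.1 is a version of the multiplicative perturbation bound of R.-C. Li (1997). The two-step energy in Appendix C.4 adapts the one for parallel threshold networks (Goles et al., 1985).

## 3 Preliminaries

**Notations.** We write $\ell=\log K$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $X_j$ is column $j$ of $X$. Let $J_n$ be the all-ones matrix and $\Pi_n=I_n-J_n/n$. For a probability vector $p$, put $\langle X,Y\rangle_p=\sum_jp_j\langle X_j,Y_j\rangle$, with norm $\|\cdot\|_p$.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the fixed parameters $\alpha_0,\mu,\Lambda$ below, and on $\beta$ when a power law is assumed. Throughout, $K$ is sufficiently large in terms of these parameters.

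### 3.1 Associative memory learning

There are $K$ queries and $K$ answers, embedded as the columns of orthogonal matrices $E,\widetilde E\in\mathbb R^{K\times K}$. The matrix sign commutes with orthogonal changes of basis, so we take $E=\widetilde E=I$. The prediction for query $j$ is then $\hat p_{\cdot|j}=\operatorname{softmax}(W_j)$.

Query $j$ has frequency $p_j>0$ and noise level $\alpha_j\in[\alpha_0,1-\alpha_0]$, where $\alpha_0>0$. Its label distribution is $p_{\cdot|j}=(1-\alpha_j)e_j+\alpha_j\mathbf 1/K$. The excess cross-entropy is
$$\mathcal E=\mathcal L-\mathcal L^*=\sum_jp_j\mathcal E^{(j)},\qquad \mathcal E^{(j)}=\mathrm{KL}(p_{\cdot|j}\,\|\,\hat p_{\cdot|j}).$$
Its gradient is $G=R\operatorname{diag}(p)$, where $R_j=\hat p_{\cdot|j}-p_{\cdot|j}$.

### 3.2 Training

For a compact SVD $X=U\Sigma V^\top$, let $\operatorname{msgn}X=UV^\top$. Muon with momentum $\mu\in[0,1)$ is
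$$W_{t+1}=W_t-\eta_tO_t,\qquad O_t=\operatorname{msgn}\Big(\sum_{k\le t}\mu^{t-k}G_k\Big).$$
We assume $\|W_0\|\le1$. We write $\mathcal E_t=\mathcal E(W_t)$ and
$$\chi=\|W_0\|+\max_{i,j}|\alpha_i-\alpha_j|.$$

The **hierarchical setting** of Li et al. (2026) is the following special case.

- The items form $M$ groups of size $C=K/M$, where $2\le M\le C$.
- Each item in group $h$ has frequency $\tilde p_h/C$, where $\tilde p_1\ge\dots\ge\tilde p_M$.
- The learning rate $\eta$ is constant, $\mu=0$, $W_0=0$ and $\alpha_j=\alpha$. In particular $\chi=0$.

In that setting, the optimal gap between correct and wrong logits is $\Delta=\log(1+(1-\alpha)K/\alpha)$.

### 3.3 Loss and gradient structure

Fix a query $j$. The following quantities depend on $j$, and we drop the index when it is clear.

- $u$ is the uniform distribution on the wrong answers.
- $q$ is the prediction conditioned on being wrong, and $m=\|q\|_\infty$.
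- $\pi=p_{j|j}$, and $\xi=\operatorname{logit}\hat p_{j|j}-\operatorname{logit}\pi$ is the *margin error*.
- $F=\mathrm{KL}(u\|q)$ is the *imbalance* among wrong answers.

Let $\phi(\xi)$ be the binary KL divergence of the pair $(\pi,\hat p_{j|j})$, and let $a=\phi'(\xi)=\hat p_{j|j}-\pi$. Then
$$\phi(0)=\phi'(0)=0,\qquad 0<\phi''\le\tfrac14,\qquad \min(1,|\xi|)\lesssim|\phi'(\xi)|\le1.$$

**Proposition 3.1.** With derivatives taken in $W_j$,
$$\mathcal E^{(j)}=\phi(\xi)+(1-\pi)F,\tag{1}$$
$$R_j=a(e_j-q)+(1-\pi)(q-u)=a(e_j-u)+(1-\hat p_{j|j})(q-u),\tag{2}$$
$$\nabla\xi=e_j-q,\qquad\nabla F=q-u,\qquad0\preceq\nabla^2F=-\nabla^2\xi\preceq mI,\tag{3}$$
$$m\le4/K+2F,\qquad\|q\|^2\le2/K+4mF.\tag{4}$$

The proof is in Appendix A.1.

## 4 Training Dynamics and Scaling Laws

### 4.1 Training dynamics

**Theorem 4.1 (Arbitrary frequencies).** There are $c_0,c_1>0$, depending only on $\alpha_0$ and $\mu$, with the following property. Suppose that
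$$\eta_0\le c_0,\qquad(1-c_0)\eta_t\le\eta_{t+1}\le\eta_t,\qquad\sum_{t<T}\eta_t\ge3\log K,$$
and let $Q=\sum_{t<T}\eta_t^2$. Then for every frequency vector $p$,
$$\mathcal E_T\lesssim\eta_{T-1}^2+e^{c_1Q}\left(\frac{Q+\chi^2}{K}+\frac{\log^2K}{K^2}\right).$$

The proof is in Appendix B. The first term is the oscillation of the margins, and it depends only on the last learning rate. The second is the cost of the coupling between items.

### 4.2 Scaling laws

**Theorem 4.2 (Scaling laws for Muon).** Fix $\Lambda\ge3$. There is a constant $c_2$ such that the following hold for every frequency vector.

(i) If $\eta$ is constant, $3\ell\le\eta T\le\Lambda\ell$ and $T\ge c_2\ell$, then
$$\mathcal E_T\lesssim\frac{\log^2K}{\min(T,K)^2}+\frac{\chi^2}K.$$

(ii) If $\eta_t=\frac{6\ell}T(1-c_0)^{(t-\lceil T/2\rceil)_+}$ and $T\ge\ell^2$, then
$$\mathcal E_T\lesssim\frac{\log^2K}{K\min(T,K)}+\frac{\chi^2}K.$$

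The proof is in Appendix B.3. Neither schedule uses the frequencies or the individual noise levels.

Li et al. (2026) take $\chi=0$, $T\asymp M^\beta$ and $M\ll\sqrt K$. For $\beta\le2$ this forces $T\ll K$. Part (i) then recovers their rate, and part (ii) improves it by the unbounded factor $K/T$.

**Remark (GD under Zipf's law).** The separation from GD also holds without groups. Let $p_j\propto j^{-\beta}$ with $\beta>1$. Run GD from zero with $\eta p_1\lesssim1$ and $\ell\le T\le K$.

Then $\|W_j\|_\infty\le\eta p_jT$, and the entropy of $p_{\cdot|j}$ is at most $\alpha_j\ell+\log2$. Hence
$$\mathcal E^{(j)}\ge(1-\alpha_j)\ell-2\eta p_jT-\log2.$$
Summing over $j$ above a large multiple of $(T/\ell)^{1/\beta}$ gives $\mathcal E_T^{\rm GD}\gtrsim\ell\,(\ell/T)^{1-1/\beta}$.

### 4.3 Sharpness

**Theorem 4.3 (Lower bound).** Consider the hierarchical setting with $M=2$. Let $\eta\le1$, $\ell\le\eta T\le\Lambda\ell$ and $\operatorname{dist}(\Delta/\eta,\mathbb Z)\ge1/4$. Then there are group frequencies for which
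$$\mathcal E_T\gtrsim\frac{\log^2K}{T\min(T,K)}.$$

The proof is in Appendix C.4. The condition on $\Delta/\eta$ prevents the margin from landing on its target. It holds for half of all values of $1/\eta$.

Take such a learning rate in the range of Theorem 4.2(i), with $\mu=\chi=0$. The two theorems together give
$$\sup_p\mathcal E_T\asymp\frac{\log^2K}{T^2}\quad\text{if and only if}\quad T=O(K).$$

### 4.4 Hierarchical frequencies at long horizons

**Theorem 4.4.** Consider the hierarchical setting with $\eta\le1$ and $\eta T\le\Lambda\ell$.

(i) There is a constant $c_3$ such that, if $\eta T\ge\Delta+c_3\ell/C$, then
$$\mathcal E_T\lesssim\eta^2+\frac{\log^2K}{K^2M}\sum_{h=1}^Mh\,\tilde p_h.$$

(ii) Suppose that $\tilde p_2\le\tilde p_1/2$. Suppose also that, as $K\to\infty$, we have $M\ell=o(C)$, $M=o(T)$ and $\eta T\le\Delta+o(\ell/M)$. Then
$$\mathcal E_T\gtrsim\tilde p_2\,\frac{\log^2K}{K^2M}.$$

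The proofs are in Appendices C.2 and C.3.

The proof of Theorem 5.8 in Li et al. (2026, Appendix E.2) uses the learning rate
$$\eta_*=\frac{\log((1-\alpha)K/\alpha)}{(1-(2M+1)/C)\,T}.$$
For $M=o(C)$ it satisfies $\eta_*T=\Delta+\Theta(M\ell/C)$. If also $M\to\infty$ and $M^2=o(C)$, it meets the conditions on $\eta T$ in both parts of Theorem 4.4. This gives the following.

**Corollary 4.5.** Let $\tilde p_h\propto h^{-\beta}$ with $\beta>2$. Let $M\to\infty$, $M^3=o(K)$, $T\asymp M^\beta$, $T\ge2\ell$ and $\eta=\eta_*$. Then
$$\frac{\log^2K}{K^2M}\lesssim\mathcal E_T\lesssim\frac{\log^2K}{T^2}+\frac{\log^2K}{K^2M}.$$
In particular, $\mathcal E_T\lesssim\log^2K/T^2$ if and only if $T=O(K\sqrt M)$.

For example, $\beta=5$, $K=M^4$ and $T=M^5$ lie in the regime of the earlier theorem. There the excess risk has order $\ell^2/M^9$, while the bound stated for it is $\ell^2/M^{10}$.

The discrepancy arises in Appendix D.2.2 of that paper. It estimates the oscillation by taking one step from an exact minimizer, which leaves out the imbalance $F$ accumulated earlier.

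## 5 Understanding Muon via a Duality View

Let $\bar G_t$ be the normalized momentum, and let $\bar a_j$ be the corresponding average of $a_j$. The update $O_t$ maximizes $\langle\bar G_t,X\rangle$ over $\|X\|\le1$. Comparing it with $X=\operatorname{diag}(\operatorname{sgn}\bar a_j)$ gives
$$\langle\bar G_t,O_t\rangle\ge\mathcal A_t:=\sum_jp_j|\bar a_j|.\tag{5}$$

Each column of $O_t$ has norm at most one. While $q$ is spread out, $e_j-q$ has norm $1+O(1/K)$. So (2) and (5) leave little room: on average, any shortfall in correcting the margins at unit speed is matched by a decrease of the imbalance. This reasoning does not depend on the frequencies.

**Proof sketch of Theorem 4.1.** In the descent phase, all margins are too small. We show that the off-diagonal entries of $-O_t$ are almost nonpositive, so no wrong answer becomes likely. Inequality (5) then bounds the average imbalance by $O(\chi^2/K+\ell^2/K^2)$.

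After this phase, some rare items may still be far behind. We therefore charge each item only for the part of its margin error outside an interval $[-r_t,r_t]$. The interval shrinks at unit speed until $r_t\asymp\eta_t$. By (5), the resulting potential is almost nonincreasing.

## 6 Conclusions and Limitations

Up to horizons of order $K$, Muon's $T^{-2}$ law holds for all frequencies and with momentum, and learning-rate decay improves it. At longer horizons, imbalance among wrong answers can dominate the risk.

**Scope of the model.** We keep orthogonal embeddings, population gradients and the exact matrix sign. Our bounds concern the total risk rather than each item.

**Remaining gaps.** For $T\gg K$, we only locate the worst-case constant-rate risk between $\ell^2/(KT)$ and $\ell^2/K^2$. We do not prove that the rate with decay is optimal. Corollary 4.5 concerns $\eta_*$, and it leaves open whether another learning rate of order $\ell/T$ restores the $T^{-2}$ law in that regime.

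## Appendix A. Supporting Propositions

### A.1 Proof of Proposition 3.1

Equation (1) is the chain rule for KL divergence. Equation (2) follows from $\hat p_{\cdot|j}=\hat p_{j|j}e_j+(1-\hat p_{j|j})q$. Differentiation gives (3), with $\nabla^2F=\operatorname{diag}(q)-qq^\top$.

For (4), use the Hellinger bound $\sum_i(\sqrt{q_i}-\sqrt{u_i})^2\le F$. It gives $q_i\le2u_i+2F$. Since $u_i\le m$, it also gives $\|q-u\|^2\le4mF$. Finally, $\|q\|^2=1/(K-1)+\|q-u\|^2$. ∎

### A.2 The matrix sign

**Lemma A.1.** If $\|H\|<1$, then for every $X$,
$$\|\operatorname{msgn}((I+H)X)-\operatorname{msgn}X\|_F\le\frac{\sqrt2\,\|H\|_F}{1-\|H\|}.$$

*Proof.* Restricting to the row space of $X$, we may assume full column rank. Take the polar decomposition $(I+\tau H)X=OS$, which is smooth in $\tau\in[0,1]$. Put $Z=H(I+\tau H)^{-1}$. Then $\dot OS+O\dot S=ZOS$, so
$$(I-OO^\top)\dot O=(I-OO^\top)ZO.$$
With $Y=O^\top ZO$, the skew matrix $\Omega=O^\top\dot O$ solves $\Omega S+S\Omega=YS-SY^\top$. In an eigenbasis of $S$,
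$$\Omega_{ij}=\frac{\sigma_jY_{ij}-\sigma_iY_{ji}}{\sigma_i+\sigma_j},\qquad\text{so}\qquad\Omega_{ij}^2\le Y_{ij}^2+Y_{ji}^2.$$
Hence $\|\dot O\|_F\le\sqrt2\|Z\|_F$. Integrate over $\tau$. ∎

**Lemma A.2 (Sign pattern).** Let $N\in\mathbb R^{K\times K}$ satisfy $\mathbf 1^\top N=0$. Suppose its rows have norm at most $\epsilon/\sqrt K$, where $\epsilon\le1/10$. For every positive diagonal $D$, the matrix $P=\operatorname{msgn}((\Pi_K+N)D)$ satisfies
$$P_{ij}\le O(\epsilon)\quad(i\ne j),\qquad P_{jj}\ge-O(\epsilon),$$
with absolute constants.

*Proof.* Both $\|N\|_F$ and every absolute row sum of $N$ are at most $\epsilon$. By the Neumann series, $(I+N)^{-1}\mathbf 1$ is within $\epsilon/(1-\epsilon)$ of $\mathbf 1$ in each coordinate. Its normalization $v$ is therefore a positive unit vector.

Since $\Pi_K+N=\Pi_K(I+N)$, we have $(\Pi_K+N)v=0$. With $\Pi_v=I-vv^\top$, it follows that
$$\Pi_K+N=(I+H)\Pi_v,\qquad H=N+vv^\top-J_K/K,\qquad\|H\|_F\le6\epsilon.$$
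By Lemma A.1, $P$ is within $O(\epsilon)$ of $P^0=\operatorname{msgn}(\Pi_vD)$ in Frobenius norm.

The SVD shows that $\operatorname{msgn}X$ is a positive multiple of $\int_0^\infty(XX^\top+s^2I)^{-1}X\,ds$. Put $S=(D^2+s^2I)^{-1}$. Direct multiplication verifies
$$(\Pi_vD^2\Pi_v+s^2I)^{-1}\Pi_vD=\Big(S-\frac{Svv^\top S}{v^\top Sv}\Big)D.$$
The right side has nonpositive off-diagonal entries, and hence so does $P^0$. Since $v^\top P^0=0$ and $v>0$, the diagonal of $P^0$ is nonnegative. ∎

### A.3 Momentum

At time $t$, a bar denotes the average over $k\le t$ with weights $\theta_k\propto\mu^{t-k}$. Thus $O_t=\operatorname{msgn}\bar G_t$ and $\theta_k\le\mu^{t-k}$. Set
$$L=\sum_{n\ge1}n\Big(\frac{1+\mu}2\Big)^n,\qquad\Gamma=8L+4,\qquad s_t=\sum_{k<t}\eta_k.$$
We fix $c_0\le1/\Gamma$ so small that $\mu e^{2c_0}/(1-c_0)\le(1+\mu)/2$.

**Lemma A.3.** Under the schedule conditions of Theorem 4.1, every column satisfies the following at time $t$.

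1. $\|\bar R_j-R_j\|\le L\eta_t$.
2. $\|\bar R_j-\bar a(e_j-q)-(1-\pi)(q-u)\|\le L\eta_tm$.
3. $\bar a=\phi'(\bar\xi)$ for some $\bar\xi$ with $|\bar\xi-\xi|\le4L\eta_t$.

*Proof.* Between times $k$ and $t$, the column moves by at most $\tau_k=s_t-s_k$. With $n=t-k$, we have $\tau_k\le n\min\{c_0,\eta_t(1-c_0)^{-n}\}$. Hence
$$\sum_k\theta_k\tau_ke^{2\tau_k}\le L\eta_t.$$
Part 1 follows because softmax is 1-Lipschitz.

A move of length $\tau$ multiplies each softmax probability by a factor in $[e^{-2\tau},e^{2\tau}]$. So (3) gives $\|q_k-q\|\le\tau_ke^{2\tau_k}m$, where $q_k$ is the value of $q$ at time $k$. By (2), the vector in part 2 equals $\sum_k\theta_k(1-\pi-a_k)(q_k-q)$. Since $0\le1-\pi-a_k\le1$, part 2 follows.

For part 3, use $e^{2\tau}\le1+2\tau e^{2\tau}$ from above and Jensen's inequality from below. They show that the averages of $\hat p_{j|j}$ and $1-\hat p_{j|j}$ are within factors $e^{\pm2L\eta_t}$ of their current values. Take logits. ∎

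## Appendix B. Proofs for Arbitrary Frequencies

Replacing $W_0$ by $\Pi_KW_0$ changes no prediction and does not increase its norm. Also $\mathbf 1^\top O_t=0$. So we may assume $\mathbf 1^\top W_t=0$ for all $t$.

Put $\kappa=\sqrt{K/(K-1)}\le1+1/K$, and let $n_j=(e_j-u_j)/\kappa=\kappa\Pi_Ke_j$, a unit vector. Let $y_j$ be the component of $W_j$ orthogonal to $n_j$. Its $j$th entry is zero, its entries sum to zero, and for $i\ne j$,
$$y_{ij}=\langle e_i-u_j,W_j\rangle=W_{ij}+\frac{W_{jj}}{K-1},\qquad q_{ij}=\frac{e^{y_{ij}-F_j}}{K-1}.\tag{6}$$
Write $\mathcal F_t=\sum_jp_jF_{j,t}$.

### B.1 The descent phase

**Lemma B.1.** There are a constant $c$ and a time $t_1<T$ with $s_{t_1}\le\ell+c$ at which $y_{ij}\le4$ and $|\xi_j|\le\ell+c$ for all $i,j$, and
$$\mathcal F_{t_1}\lesssim\frac{\chi^2}K+\frac{\ell^2}{K^2},\qquad\mathcal E_{t_1}\lesssim\chi^2+\eta_0^2+\frac\ell K.$$

*Proof.* The quantity
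$$x_j:=\xi_j+F_j=\kappa\langle n_j,W_j\rangle-\operatorname{logit}\pi_j-\log(K-1)$$
is affine in $W_j$. The initial values $x_{j,0}$ equal $-\ell+O(1)$ and differ from each other by $O(\chi)$.

Let $d_t=\min_j(-x_{j,0})-\kappa s_t$, and let $t_1$ be the first time with $d_t\le K^{-1/2}+2\eta_0$. Then $d_{t_1}\ge K^{-1/2}$ and $s_{t_1}\le\ell+O(1)$, so $t_1<T$. For $k\le t\le t_1$ we have $\xi_{j,k}\le x_{j,k}\le-d_t$. Therefore
$$-\bar a_{j,t}\gtrsim\min(1,d_t).\tag{7}$$
By (2), $\bar R_j=\kappa\bar a_jn_j+\bar b_j$, where $b_j=(1-\hat p_{j|j})(q_j-u_j)$ is orthogonal to $n_j$ and to $\mathbf 1$.

**Step 1: no wrong logit becomes large.** We claim that for $t\le t_1$,
$$W_{ij}\le3\quad(i\ne j),\qquad W_{jj}\ge-3.\tag{8}$$
Suppose (8) holds up to time $t$. At those times $\|W\|\le2\ell$, so (6) gives $y_{ij}\le4$ and
$$F_j\le\frac1{K-1}\sum_{i\ne j}(e^{y_{ij}}-1-y_{ij})\lesssim\frac{\|y_j\|^2}K\lesssim\frac{\ell^2}K.\tag{9}$$
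Using (6) again, $|b_{ij}|\lesssim(|W_{ij}|+\ell^2/K)/K$. So every row and every column of the matrix $(\bar b_{ij})$ has norm $O(\ell/K)$.

If $d_t\ge1$, write $-\bar G_t=(\Pi_K+N)D$ with
$$D_{jj}=\kappa^2p_j|\bar a_j|,\qquad N_j=-\frac{\bar b_j}{\kappa^2|\bar a_j|}.$$
By (7), Lemma A.2 applies with $\epsilon=O(\ell/\sqrt K)$. All such steps together raise an off-diagonal entry, or lower a diagonal entry, by at most $O(\ell^2/\sqrt K)\le1$.

The steps $t<t_1$ with $d_t<1$ have total length at most one. The initial entries have absolute value at most one. So (8) follows by induction.

**Step 2: the update is aligned on average.** Write column $j$ of $O_t$ as $-(1-\delta_{j,t})n_j+o_j$ with $o_j\perp n_j$. This column has norm at most one, so $\|o_j\|^2\le2\delta_{j,t}$. Inequality (5) becomes
$$\kappa\sum_jp_j|\bar a_j|\delta_{j,t}\le(\kappa-1)\mathcal A_t+\sum_jp_j\langle\bar b_j,o_j\rangle.$$
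Put $\mathcal D_t=\sum_jp_j\delta_{j,t}$. By (7) and Step 1,
$$\min(1,d_t)\,\mathcal D_t\lesssim\frac1K+\frac\ell K\sqrt{\mathcal D_t}.$$
Since $d_t\ge K^{-1/2}$, this gives $\mathcal D_t\lesssim1/(K\min(1,d_t))$. Hence
$$\sum_{t<t_1}\eta_t\mathcal D_t\lesssim\frac1K\int_{K^{-1/2}}^{d_0}\frac{dz}{\min(1,z)}\lesssim\frac\ell K.\tag{10}$$

**Step 3: conclusion.** Each step changes $y_j$ by $-\eta_to_j$. By (10) and Cauchy–Schwarz, at time $t_1$,
$$\|y\|_p\le\chi+\sum_{t<t_1}\eta_t\sqrt{2\mathcal D_t}\lesssim\chi+\ell/\sqrt K.$$
Together with (9), this bounds $\mathcal F_{t_1}$. Next,
$$\xi_{j,t_1}=(x_{j,0}+\kappa s_{t_1})-\kappa\sum_{t<t_1}\eta_t\delta_{j,t}-F_{j,t_1}.$$
The bracket is $O(\chi+\eta_0+K^{-1/2})$. The function $\phi$ is 1-Lipschitz and satisfies $\phi(z)\le z^2/8$. So (1) and (10) give the bound on $\mathcal E_{t_1}$. Finally, $\xi_j\le0$, and (8) gives $\xi_j\ge-\ell-O(1)$. ∎

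### B.2 Proof of Theorem 4.1

**A bound on the total diagonal residual.** Each $\mathcal E^{(j)}$ has Hessian at most $I$. By (5) and Lemma A.3(1),
$$\mathcal E_{t+1}\le\mathcal E_t-\eta_t\mathcal A_t+(L+1)\eta_t^2.$$
Summing and using Lemma B.1 gives
$$\sum_{t_1\le t<T}\eta_t\mathcal A_t\lesssim\chi^2+Q+\ell/K.\tag{11}$$

**The potential.** Set $\eta_T=\eta_{T-1}$. For $t\ge t_1$, define
$$r_t=\max\{\ell+c-(s_t-s_{t_1}),\ \Gamma\eta_t\},\qquad\Phi_j(\xi,r)=\min_{|z-\xi|\le r}\phi_j(z),$$
$$\Psi_t=\sum_jp_j\big[\Phi_j(\xi_{j,t},r_t)+(1-\pi_j)F_{j,t}\big].$$
We have $0\le r_t-r_{t+1}\le\eta_t$, because $\Gamma c_0\le1$. Also $\mathcal F_t\lesssim\Psi_t$, and Lemma B.1 gives $\Psi_{t_1}\le\mathcal F_{t_1}$.

The identity
$$\Phi(\xi,r)=\phi(\max(\xi-r,0))+\phi(\min(\xi+r,0))$$
shows that $\Phi$ is jointly convex and $C^1$. Its gradient is $(h,-|h|)$, where $h$ is the value of $\phi'$ at the point of $[\xi-r,\xi+r]$ nearest zero.

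**One step.** Fix $t$ and a column $j$. Write $\eta=\eta_t$, mark time $t+1$ by $+$, and put $v=\langle e_j-q,(O_t)_j\rangle$. Along the step, $m$ grows by a factor at most $e^{2c_0}\le2$. So (3) gives
$$|\xi^+-\xi+\eta v|\le\eta^2m,\qquad F^+-F\le-\eta\langle q-u,(O_t)_j\rangle+\eta^2m.$$
Let $h$ be taken at $(\xi^+,r^+)$. By convexity,
$$\Phi(\xi^+,r^+)-\Phi(\xi,r)\le\eta(|h|-hv)+\eta^2m.$$
By (5) and Lemma A.3(2),
$$\sum_jp_j(1-\pi_j)\langle q_j-u_j,(O_t)_j\rangle\ge\sum_jp_j\big(|\bar a_j|-\bar a_jv_j-L\eta m_j\big).$$
Combining these inequalities,
$$\Psi_{t+1}-\Psi_t\le\eta\sum_jp_j\Big[|h_j|-|\bar a_j|+(\bar a_j-h_j)v_j+(L+2)\eta m_j\Big].\tag{12}$$

By Lemma A.3(3) and $\|\nabla\xi\|\le2$,
$$|\xi^+-\bar\xi|\le(2+4L)\eta_t\le\Gamma\eta_{t+1}\le r^+.$$
Thus $\bar\xi$ lies in the interval that defines $h$. Consequently $h$ lies between $0$ and $\bar a$, and $|\bar a-h|\le\min(|\bar a|,r^+)$.

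Moreover $|v|\le\sqrt{1+\|q\|^2}\le1+\|q\|^2/2$. By (4),
$$|h|-|\bar a|+(\bar a-h)v\le|\bar a-h|\,(|v|-1)\le\frac{|\bar a|}K+2\min(1,r^+)\,mF.$$
Insert this into (12), and bound the last term of (12) by (4). We obtain
$$\Psi_{t+1}\le(1+O(\gamma_t))\Psi_t+\frac{\eta_t\mathcal A_t+O(\eta_t^2)}K,\tag{13}$$
where $\gamma_t=\eta_t^2+\eta_t\min(1,r_{t+1})\max_jm_{j,t}$.

**Summation.** Since $\|e_i-u_j\|\le1$ for $i\ne j$, Lemma B.1 and (6) give $m_{j,t}\lesssim e^{s_t-s_{t_1}}/K$. The times with $s_t-s_{t_1}\le\ell+c$ therefore satisfy
$$\sum_t\eta_t\max_jm_{j,t}\lesssim\frac1K\int_0^{\ell+c+1}e^z\,dz\lesssim1.$$
At all later times, $r_{t+1}\le\Gamma\eta_t$ and $m\le1$. Hence $\sum_t\gamma_t\lesssim1+Q$. By (11), (13) and Lemma B.1,
$$\Psi_T\lesssim e^{c_1Q}\Big(\frac{Q+\chi^2}K+\frac{\ell^2}{K^2}\Big).$$

Since $s_T\ge3\ell$ and $s_{t_1}\le\ell+c$, we have $r_T=\Gamma\eta_{T-1}$. A nonnegative function with $\phi''\le1/4$ satisfies $\phi'^2\le\phi/2$. Taylor's formula then gives $\phi(\xi)\le2\Phi(\xi,r)+r^2/4$. Therefore $\mathcal E_T\le2\Psi_T+r_T^2/4$. ∎

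### B.3 Proof of Theorem 4.2

(i) Here $Q=\eta^2T\le\Lambda\eta\ell$. Choose $c_2$ so large that $\eta\le c_0$ and $c_1Q\le\ell/2$.

If $\eta\le1/\ell$, then $Q\le\Lambda$ and $Q/K\lesssim\ell^2/(KT)$, so Theorem 4.1 gives the claim. If $\eta>1/\ell$, the second term in Theorem 4.1 is $O(\ell/\sqrt K)$, which is $O(\eta^2)$.

(ii) The schedule meets the hypotheses of Theorem 4.1, and $Q\le36\ell^2/T\le36$. Also $\eta_{T-1}^2\lesssim e^{-c_0T}\le K^{-2}$. ∎

## Appendix C. Proofs for Hierarchical Frequencies

Throughout, $\eta\le1$ and $\eta T\le\Lambda\ell$. Note that $C\ge\sqrt K$. We write $\Pi=\Pi_M$.

### C.1 Reduction to the groups

As in Li et al. (2026), the iterates keep the form
$$W=\operatorname{diag}(\omega)\otimes\Pi_C+V\otimes J_C/C,\qquad\omega\in\mathbb R^M,\quad V\in\mathbb R^{M\times M},\quad\mathbf 1^\top V=0.$$
To verify this, put $U=V-\Pi\operatorname{diag}(\omega)$. Take a query $j$ in group $h$, and let $z=U_h/C$. Up to a shift, its logits are $\omega_he_j+z\otimes\mathbf 1_C$. Its residual is therefore
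$$R_j=A_h\Pi_Ke_j+N_h\otimes\mathbf 1_C/C,$$
where
$$A_h=\frac{e^{\omega_h}-1}{e^{\omega_h}-1+C\sum_ie^{z_i-z_h}}-(1-\alpha),\qquad N_h=(\alpha-A_h)\Big(\operatorname{softmax}(z)-\frac{\mathbf 1}M\Big).\tag{14}$$

Thus $R=\operatorname{diag}(A)\otimes\Pi_C+B\otimes J_C/C$, where $B_h=A_h\Pi e_h+N_h$. The two summands act on orthogonal subspaces. With $\sigma_h=\operatorname{sgn}A_h$ and $P=\operatorname{msgn}(B\operatorname{diag}\tilde p)$, the update is
$$\omega^+=\omega-\eta\sigma,\qquad V^+=V-\eta P.$$
In particular $\omega_h\in\eta\mathbb Z$ and $\|U_h\|\lesssim\ell$. Expanding the softmax at zero gives
$$N_h=\frac{\alpha-A_h}K\big(U_h+O(\|U_h\|^2/C)\big).\tag{15}$$

Define
$$g(\tau)=1-\alpha-\frac{e^\tau-1}{e^\tau-1+K}.$$
This function is decreasing, and $|g(\tau)|\asymp\min(1,|\Delta-\tau|)$ for $\tau\ge0$.

**Lemma C.1.** There is $\varrho=c_3\ell/C$ such that the following hold for all $h$.

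(a) If $\eta t\le\Delta-\varrho$, then $\omega_h=\eta t$. With $g=g(\eta t)$, the quantity $|A_h+g|+\|B_h+g\Pi e_h\|$ is $O(\ell/C)$ and is at most $g/4$.

(b) If $\eta t\ge\Delta+\varrho$, then $|\omega_h-\Delta|\le\varrho+\eta$ and $|A_h|\lesssim\eta$.

*Proof.* While $\omega_h\ge0$, (14) and (15) give $A_h=-g(\omega_h)+O(\ell/C)$ and $\|N_h\|\lesssim\ell/K$. Take $c_3$ large. Then $\sigma_h=\operatorname{sgn}(\omega_h-\Delta)$ whenever $|\omega_h-\Delta|\ge\varrho$. This proves (a) and the first claim in (b). It also shows that $A_h\ge0$ at some time no later than the start of phase (b).

For $|\omega_h-\Delta|\le3$, we have $\partial A_h/\partial\omega_h\asymp1$ at fixed $z$. One step changes $z$ by at most $2\eta/C$. So it changes $A_h$ by $-\sigma_h\Theta(\eta)+O(\eta/C)$. Hence $|A_h|\lesssim\eta$ from the first time that $A_h\ge0$ onward. ∎

**Lemma C.2.** For a query $j$ in group $h$,
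$$\mathcal E^{(j)}\gtrsim\frac{\|V_h-\Delta\Pi e_h\|^2}{KC}\quad\text{at all times},\qquad\mathcal E^{(j)}\lesssim\eta^2+\frac{\|U_h\|^2}{KC}\quad\text{in phase (b)}.$$

*Proof.* The centered minimizer is $w^*=\Delta\Pi_Ke_j$. Within distance one of it, every predicted probability is $\gtrsim1/K$, so the Hessian is $\gtrsim\Pi_K/K$. By convexity,
$$\mathcal E^{(j)}\gtrsim\min(1,\|W_j-w^*\|^2)/K.$$
Also $\|W_j-w^*\|^2\ge\|V_h-\Delta\Pi e_h\|^2/C$, and the latter is at most one. This proves the lower bound.

In phase (b), $\hat p_{j|j}\gtrsim1$ and $\hat p_{i|j}\gtrsim1/K$. Bounding KL by the chi-square divergence gives
$$\mathcal E^{(j)}\le\sum_iR_{ij}^2/\hat p_{i|j}\lesssim A_h^2+M\|N_h\|^2.$$
Apply (15) and Lemma C.1(b). ∎

### C.2 Proof of Theorem 4.4(i)

Let $\varepsilon=M^{-2}\sum_hh\tilde p_h$, so that $M^{-2}\le\varepsilon\le M^{-1}$. Put $\nu=\sqrt{1-1/M}$, $n_h=\Pi e_h/\nu$ and $\Sigma=\operatorname{diag}(\sigma)$. Then $U^+=U-\eta(P-\Pi\Sigma)$.

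**A better comparison matrix.** Let $k=\lfloor M/2\rfloor$. Define $\Theta$ by its columns.

- For $h\le k$, $\Theta_h$ is the normalization of $e_h-\mathbf 1_{\{i\ge h\}}/(M-h+1)$.
- For $h>k$, $\Theta_h=e_h-\mathbf 1_{\{i>k\}}/(M-k)$.

The first $k$ columns are orthonormal. They are orthogonal to the remaining columns, which are those of an orthogonal projection. Hence $\|\Theta\|\le1$.

For $h\le k$,
$$\langle\Theta_h,n_h\rangle=\Big(1-\frac{h-1}{(M-1)(M-h+1)}\Big)^{1/2}.$$
For $h>k$, we have $\langle\Theta_h,n_h\rangle\ge1-2/M$. In both cases $\langle\Theta_h,n_h\rangle\ge1-4h/M^2$. Since $\|n_h-\Pi e_h\|\le1/M$, we also get $\|\Theta-\Pi\|_{\tilde p}\lesssim\sqrt\varepsilon$.

Optimality of $P$ gives $\langle B,P-\Theta\Sigma\rangle_{\tilde p}\ge0$. Substitute $B_h=\nu A_hn_h+N_h$ and use $\|P_h\|\le1$:
$$\frac\nu2\sum_h\tilde p_h|A_h|\,\|P_h-\sigma_hn_h\|^2\le4\varepsilon\max_h|A_h|+\langle N,P-\Theta\Sigma\rangle_{\tilde p}.\tag{16}$$

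**Before phase (b).** In phase (a), $|A_h|\asymp g\gtrsim\ell/C$ and $\|N_h\|\lesssim\ell/K\lesssim g\sqrt\varepsilon$. By (16), $X=\|P-\Pi\Sigma\|_{\tilde p}$ satisfies $X^2\lesssim\varepsilon+\sqrt\varepsilon X$. Thus $X\lesssim\sqrt\varepsilon$.

The steps between the two phases have total length $O(\varrho+\eta)$. Hence $\|U\|_{\tilde p}\lesssim\ell\sqrt\varepsilon+\eta$ up to the start of phase (b).

**Phase (b).** Let $Y=\max_{t\le T}\|U_t\|_{\tilde p}$. By (16), $-\langle N,P-\Theta\Sigma\rangle_{\tilde p}\lesssim\eta\varepsilon$. With (15), this gives
$$-\langle U,P-\Pi\Sigma\rangle_{\tilde p}\lesssim K\eta\varepsilon+(\sqrt\varepsilon+\eta)Y+Y^2/C.$$
Now sum the increments of $\|U\|_{\tilde p}^2$. The quadratic term in each is at most $4\eta^2$, and it is absorbed because $K\varepsilon\ge1$. We get
$$Y^2\lesssim\ell^2\varepsilon+\ell\big[K\eta\varepsilon+(\sqrt\varepsilon+\eta)Y+Y^2/C\big].$$
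Since $\ell=o(C)$ and $K^2\varepsilon\le KC$, Young's inequality gives $Y^2\lesssim\ell^2\varepsilon+\eta^2KC$. Lemma C.2 yields $\mathcal E_T\lesssim\eta^2+\ell^2\varepsilon/(KC)$, which is the claim. ∎

### C.3 Proof of Theorem 4.4(ii)

Let $\rho=\tilde p_2/\tilde p_1\le1/2$. The matrix $P^\top B\operatorname{diag}\tilde p$ is symmetric, so
$$\langle P_2,B_1\rangle=\rho\langle P_1,B_2\rangle.$$
Since $\mathbf 1^\top P=0$, Lemma C.1(a) gives
$$|P_{12}-\rho P_{21}|\lesssim\frac{\ell}{C\,g(\eta t)}\qquad\text{in phase (a)}.$$
Sum this over the steps with $\eta(t+1)\le\Delta-\varrho$, using $\int_0^{\Delta-\varrho}d\tau/g(\tau)\lesssim\ell$. On the remaining steps use $\|P\|\le1$. At time $T$ we obtain
$$|V_{12}-\rho V_{21}|\lesssim\ell^2/C+(\eta T-\Delta)_++\varrho+\eta=o(\ell/M).$$
For the optimal matrix $\Delta\Pi$, the same expression equals $(1-\rho)\Delta/M$. So $\|V_h-\Delta\Pi e_h\|\gtrsim\ell/M$ for $h=1$ or $h=2$. Lemma C.2 finishes the proof. ∎

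### C.4 Proof of Theorem 4.3

Let $\theta\in(0,1)$ be a small constant, chosen at the end. Until then, implied constants do not depend on $\theta$.

**Short horizons.** Since $\omega_h\in\eta\mathbb Z$, we always have $|\omega_h-\Delta|\ge\eta/4$. Consider two events: the answer is correct, or it is wrong but in the query's group. Both have target probability $\asymp1$. The predicted ratio of their probabilities is off by the factor $e^{\omega_h-\Delta}$.

Pinsker's inequality therefore gives $\mathcal E_T\gtrsim\eta^2$. This proves the theorem when $T\le K/\theta$.

**Long horizons.** Let $T>K/\theta$, and choose $\rho=\tilde p_2/\tilde p_1=\theta K/T$. Write $V_h=v_h\Pi e_h$ and $B_h=b_h\Pi e_h$. By (14),
$$b_h=A_h+(\alpha-A_h)\tanh\frac{v_h-\omega_h}K.\tag{17}$$
The matrix $B$ has rank at most one, so
$$v_h^+=v_h-\sqrt2\,\eta\,w_h,\qquad(w_1,w_2)=\frac{(b_1,\rho b_2)}{\sqrt{b_1^2+\rho^2b_2^2}},$$
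with $w=0$ if $b=0$. We show that $v_2$ stays far below its target $\Delta$.

In phase (a), $|b_1|\asymp|b_2|$, so $|w_2|\lesssim\rho\le\theta$. The steps between the phases have total length $O(\ell/K)$. In phase (b), $|b_2|\lesssim\ell/K$, so
$$\rho|b_2|\lesssim\theta\eta.\tag{18}$$
It remains to show that $|b_1|$ is rarely much smaller than $\eta$.

**Local coordinates.** In phase (b), put $x=\omega_1-\Delta$ and $y=(v_1-\Delta)/K$. Both are $O(\ell/K)$. Near the origin, $A_1$ and $b_1$ are smooth functions of $(x,y)$, with derivatives bounded uniformly in $K$. Both vanish at the origin, and
$$\nabla A_1(0)=\alpha(1-\alpha)(1,1)+O(1/K),\qquad\nabla b_1(0)=\nabla A_1(0)+(0,\alpha)+O(1/K).$$
By the implicit function theorem, $A_1$ equals $x+f(y)$ times a positive factor of order one. Here $f(0)=0$, $f'(0)\asymp1$ and $|f''|\lesssim1$. In particular $|x+f(y)|\lesssim\eta$.

By (17), there is a constant $c$ such that $|y|\ge c\eta$ implies $|b_1|\ge\eta$ and $\operatorname{sgn}b_1=\operatorname{sgn}y$. Let $t_2$ be the first time in phase (b) with $|y|\le c\eta$, or $T$ if there is none.

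In phase (b) before $t_2$, (18) gives $|w_2|\lesssim\theta$. If $t_2<T$, then $|x|,|y|\lesssim\eta$ from $t_2$ on. Indeed, $y$ moves by $O(\eta/K)$ per step, and it moves toward zero whenever $|y|\ge c\eta$.

**A two-step energy.** For $t\ge t_2$, let $\mathsf b_t,\mathsf w_t,\mathsf s_t$ be the values of $b_1,w_1,\sigma_1$ at time $t$. Put $\zeta_t=f(y_t)$. There are constants $\gamma,k\asymp1$ and $\lambda=O(1)$ such that
$$\mathsf s_t=\operatorname{sgn}(x_t+\zeta_t),\qquad\mathsf b_t=\gamma(x_t+\lambda\zeta_t)+O(\eta^2),\qquad\zeta_{t+1}-\zeta_t=-\frac{k\eta}K\big(\mathsf w_t+O(\eta)\big).$$
Define
$$\mathcal J_t=x_tx_{t+1}+x_t\zeta_{t+1}+\zeta_tx_{t+1}+\lambda\zeta_t\zeta_{t+1}=O(\eta^2).$$
Then
$$\mathcal J_{t+1}-\mathcal J_t=(x_{t+1}+\zeta_{t+1})(x_{t+2}-x_t)+(x_{t+1}+\lambda\zeta_{t+1})(\zeta_{t+2}-\zeta_t).$$
The first product is nonpositive, because $x_{t+2}-x_t=-\eta(\mathsf s_t+\mathsf s_{t+1})$. The second equals
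$$-\frac{k\eta}{\gamma K}\big[\mathsf b_{t+1}(\mathsf w_t+\mathsf w_{t+1})+O(\eta^2)\big].$$
Summing over $t_2\le t\le T-2$ gives
$$\sum_t\mathsf b_{t+1}(\mathsf w_t+\mathsf w_{t+1})\lesssim K\eta+T\eta^2\lesssim\theta T\eta.\tag{19}$$

Let $\epsilon_t=1-|\mathsf w_t|$. Then $w_2^2\le2\epsilon_t$ at time $t$. By (18), $\epsilon_t|\mathsf b_t|\le\rho|b_2|\lesssim\theta\eta$. Therefore
$$\mathsf b_{t+1}(\mathsf w_t+\mathsf w_{t+1})\ge|\mathsf b_{t+1}|(\epsilon_t-\epsilon_{t+1})\ge\epsilon_t\big(|\mathsf b_t|+|\mathsf b_{t+1}|\big)-O(\theta\eta).$$

We claim that $|\mathsf b_t|+|\mathsf b_{t+1}|\gtrsim\eta$.

- If $\mathsf s_t\ne0$, then $x$ moves by $\eta$ and $\zeta$ moves by $O(\eta/K)$. So $|\mathsf b_{t+1}-\mathsf b_t|\gtrsim\eta$.
- If $\mathsf s_t=0$, then $A_1=0$ and $|y_t|\asymp|x_t|\ge\eta/4$. So (17) gives $|\mathsf b_t|\gtrsim\eta$.

Now (19) yields $\sum_t\epsilon_t\lesssim\theta T$. By Cauchy–Schwarz, $|w_2|$ sums to $O(\sqrt\theta\,T)$ over these steps.

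**Conclusion.** Adding all phases gives $|v_2|\lesssim\sqrt\theta\,\ell+\ell/K$ at time $T$. Fix $\theta$ so small that $|v_2|\le\Delta/2$. Lemma C.2 then gives
$$\mathcal E_T\gtrsim\tilde p_2\,\frac{\ell^2}{K^2}\gtrsim\frac{\log^2K}{KT}.\qquad∎$$
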